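# Testing in mixtures of partially linear experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the experts of a mixture overlap, their responses to a covariate can cancel. We determine how large an effect can be hidden in this way. Consider $C\ge2$ partially linear experts with $s$-Hölder functions of $d$ variables, bounded parameters, a known design density, and unknown error laws that share their first $C-1$ moments and have $2C$ bounded moments. No separation between experts is assumed. For $s>d/2$, the minimax radius for testing whether the functions are constant is $(\log n/n)^{s/(2Cs+d)}$ in the supremum norm. In $L^2$ it is the same for $d=1$, the same up to logarithms for $d=2$, and $n^{-2s/(4Cs+d+2)}$ for $d\ge3$ and $s>3d/4$.

For $d=1$ and standard normal errors, we also construct a test of linearity. Uniformly consistent testing of linearity is possible exactly when $s>1$. With two experts, its minimax radius is $n^{-(s-1)/(4s+1)}$ up to a logarithm. For even $C\ge4$ and $s\to\infty$, the exponent of its sample complexity lies between $3C$ and $(10C-4)/3$. This is strictly between the exponents for detecting an effect and for estimating the experts.

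## 1 Introduction

Jacobs et al. (1991) proposed the mixture of experts (MoE), in which a gating network assigns observations to latent regression models. Wu and Liu (2017) gave mixtures of regressions a partially linear structure. Hwang, Seo and Oh (2024) combined the two in the mixture of partially linear experts (MoPLE), where each expert is linear in $X$ and has an unspecified function of $U$. They proved an identifiability theorem and gave an estimation algorithm. They left open the treatment of multivariate $U$ and the construction of tests for nonlinear relationships under a latent structure.

For a single regression, optimal testing is well understood through the work of Ingster (1993), Lepski and Tsybakov (2000), Fan et al. (2001), and Guerre and Lavergne (2002). The $L^2$ radius is $n^{-2s/(4s+d)}$ for both constant and linear null hypotheses. For mixtures, Huang et al. (2018) and Zhao et al. (2026) developed tests for varying coefficients, and Gan et al. (2026) studied likelihood ratio tests for parametric covariate effects.

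However, such likelihood theory rests on a nonsingular information matrix, which fails as experts approach one another. This singular regime has been studied mainly for estimation. Heinrich and Kahn (2018) and Wu and Yang (2020) showed that estimating a location mixture of $C$ components to accuracy $\rho$ takes about $\rho^{-(4C-2)}$ observations, because $2C-1$ moments are needed. Ho et al. (2022) obtained slow rates for parametric experts.

In this paper, we study testing in MoPLE without separation. Because the gate does not involve $U$ and the curves are continuous, $C$ moments suffice to detect an effect of $U$. Theorem 1 makes this quantitative. Theorem 2 derives the minimax rates in the abstract, under conditions (A1)–(A3) below. It also shows that when groups of experts have separated gates, $C$ is replaced by a bound $m\ge2$ on the group size. The hardest $L^2$ alternatives are constant on each side of a thin random interface, which explains why $d+2$ replaces the usual $d$.

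Theorems 3 and 4 treat linearity for $d=1$ and standard normal errors. For example, take $s=2$. The $L^2$ radius is $n^{-4/9}$ with one expert. With two experts it becomes $n^{-2/9}$ for detecting an effect and $n^{-1/9}$ for detecting nonlinearity, up to logarithms. For $C\ge3$ our bounds on linearity do not match, except for the limiting exponent at $C=4$.

Section 2 presents the model and the moment inequality. Sections 3 and 4 treat the two hypotheses. Section 5 concerns practical issues, and Section 6 states what remains open.

## 2 Semiparametric model and hypotheses

### 2.1 Mixture of partially linear experts

We observe $n$ independent copies of $(Y,X,U)$, where

$$
Y=X^\top\beta_Z+g_Z(U)+\varepsilon_Z,\qquad
P(Z=c\mid X,U)=\pi_c(X)=\frac{e^{\alpha_{0c}+X^\top\alpha_c}}{\sum_{c'=1}^Ce^{\alpha_{0c'}+X^\top\alpha_{c'}}}.
$$

The label $Z$ is latent. The errors $\varepsilon_c$ have mean zero and are independent of $(X,U,Z)$.

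Put $r=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. Fix $2\le m\le C$ and a sufficiently large constant $B$. We assume the following.

- **(A1)** $(X,U)$ has a known density $q$ on $[0,1]^p\times[0,1]^d$, with $1/B\le q\le B$.
- **(A2)** $|\alpha_{0c}|$, $|\alpha_c|$, $|\beta_c|$, $\|g_c\|_{C^s}$ and $E\varepsilon_c^{2m}$ are at most $B$.
- **(A3)** The experts can be split into groups of size at most $m$. Experts in different groups satisfy $|\alpha_c-\alpha_{c'}|\ge1/B$. Errors within a group share their first $m-1$ moments.

The parameters, error laws and groups are all unknown. For $m=C$ there may be a single group, and experts may coincide. For $C=2$, (A3) is vacuous, so unequal variances are allowed.

### 2.2 Hypotheses

The first null hypothesis is that every $g_c$ is constant, so that MoPLE reduces to MoE. For $\nu\in\{2,\infty\}$, the alternative at distance $\rho$ is

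$$
\max_c\inf_{a\in\mathbb R}\|g_c-a\|_\nu\ge\rho .
$$

Fix $\epsilon_0\in(0,1)$. Let $\rho_\nu$ be the infimum of those $\rho$ for which some test has maximal type I and type II errors summing to at most $\epsilon_0$. Define $\rho^{\rm lin}_\nu$ in the same way, with affine functions in place of constants. Clearly $\rho_2\le\rho_\infty$ and $\rho_2^{\rm lin}\le\rho_\infty^{\rm lin}$.

The positive constants $K$ and $\kappa$, and those implicit in $\lesssim$ and $\asymp$, depend only on $C,p,d,s,B,\epsilon_0$ and the exponent $t$ below. Rates are asserted for large $n$. We write $f[I]$ for the Lebesgue average of $f$ over $I$, and $\operatorname{osc}_Tf=\sup_Tf-\inf_Tf$.

### 2.3 Identifiability of an effect from $m$ moments

We first reduce the covariate $X$ to finitely many bins.

**Lemma 1.** *There is a finite partition $\mathcal A$ of $[0,1]^p$, depending only on $C,p,B$, with the following property. Let $\pi,\tilde\pi$ be gates satisfying (A2), let $a_c,\tilde a_c$ be polynomials of degree at most $5C$, and let $D=\sum_c(\pi_ca_c+\tilde\pi_c\tilde a_c)$. Then*

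$$
\|D\|_\infty\lesssim\max_{A\in\mathcal A}\Big|\int_AD\Big| .
$$

*If all $\tilde a_c=0$ and $G$ is a group in (A3), then also $|\sum_{c\in G}\pi_c(0)a_c(0)|\lesssim\|D\|_\infty$.*

*Proof.* Suppose that $f$ solves, on $[0,1]$, a monic homogeneous linear differential equation of fixed order with bounded constant coefficients. Then $\|f^{(i)}\|_\infty\lesssim\|f\|_\infty$ for each fixed $i$, by compactness of the set of coefficients and unit initial vectors.

Let $V,\tilde V$ be the softmax denominators. The function $DV\tilde V$ solves such an equation along every unit segment in the cube. Hence $\|\nabla D\|_\infty\lesssim\|D\|_\infty$. Take a sufficiently fine partition into congruent cubes. On a cube containing a maximizer of $|D|$, the function $D$ has constant sign and $|D|\ge\|D\|_\infty/2$. This proves the first claim.

For the second, choose a unit vector $v$ with nonnegative entries such that $|v^\top(\alpha_c-\alpha_{c'})|\gtrsim1$ whenever $c\in G$ and $c'\notin G$. This is possible because only finitely many thin bands of directions are excluded. The polynomials

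$$
\prod_{c\in G}(z-v^\top\alpha_c)^{5C+1}\quad\text{and}\quad\prod_{c\notin G}(z-v^\top\alpha_c)^{5C+1}
$$

have resultant bounded away from zero. So some polynomial $R$ of bounded degree and coefficients equals $1$ modulo the first and $0$ modulo the second. The operator $R(d/d\tau)$ extracts from $(DV)(\tau v)$ exactly the terms with $c\in G$. Evaluate at $\tau=0$ and use the derivative bound. ∎

Define

$$
F_{jA}(u)=\int_AE(Y^j\mid X=x,U=u)\,dx,\qquad A\in\mathcal A .
$$

Under MoE these functions are constant.

Arnold (1986) and Kostov (1989) showed that $k$ positively weighted power sums determine an ordered $k$-vector. Heinrich and Kahn (2018) and Wu and Yang (2020) compared discrete measures by means of clusters and test polynomials. We use these ideas but face a further difficulty. Only local averages of $F_{jA}$ can be estimated, and small rapid oscillations of one expert may offset a larger movement of the others. The next theorem shows that any such offset is visible at a finer resolution.

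**Theorem 1.** *Assume (A2) and (A3), and let $0<t<s$. Let $T\subset[0,1]^d$ be a box made of dyadic cubes of side $h$, and suppose that $\delta=\max_c\operatorname{osc}_Tg_c\ge h^s$. Then there are $j\le m$, $A\in\mathcal A$, $l\ge0$ and dyadic cubes $I,I'\subset T$ of side $2^{-l}h$ such that*

$$
|F_{jA}[I]-F_{jA}[I']|\gtrsim\delta^m\,2^{lt}.
$$

*Proof.* We work in a group $G$ containing a curve of oscillation $\delta$. Put

$$
k=|G|,\qquad w_c=\pi_c(0)\gtrsim1,\qquad M_j=\sum_{c\in G}w_cg_c^j,\qquad \gamma=\min\Big\{1-\frac ts,\ \frac1{s\vee1}\Big\}.
$$

*Step 1: choice of a cluster.* Start with the intervals $g_c(T)$, $c\in G$. Whenever the distance between two intervals is at most the sum of their lengths, replace them by their convex hull. This ends with intervals $J_a$ of lengths $R_a$, containing $k_a$ ranges each, at distances $D_{ab}>R_a+R_b$. Each $R_a$ is comparable to the largest oscillation in $J_a$, so $R_a\lesssim\delta$. Set

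$$
S_a=R_a^{k_a}\prod_{b\ne a}D_{ab}^{k_b}.
$$

Number the intervals so that $a=1$ maximizes $S_aR_a^{1-\gamma}$, and write $R=R_1$ and $S=S_1$. The interval containing the range of length $\delta$ has $S_aR_a^{1-\gamma}\ge\delta^{k+1-\gamma}$. Thus $R>0$ and

$$
S\ge\delta^k(\delta/R)^{1-\gamma}. \tag{1}
$$

*Step 2: choice of a resolution.* Let $\epsilon$ be a small constant, to be fixed in Step 4. Until then, implicit constants do not depend on it. Let $2^{-l}$ be the largest power of two not exceeding $(\epsilon R/\delta)^{1/s}\le1$, and divide $T$ into cubes of side $2^{-l}h$. If $g_c(T)\subset J_a$ and $R_a>0$, then on any two touching cubes

$$
\operatorname{osc}g_c\lesssim R_a\min\{1,(\epsilon R/R_a)^{1/(s\vee1)}\}\le R_a(\epsilon R/R_a)^{\gamma/2}. \tag{2}
$$

For $s\le1$, this follows from the Hölder condition and $h^s\le\delta$. For $s>1$, every point of $T$ lies in a cube within $T$ of side $h_a\asymp h(R_a/\delta)^{1/s}$. On that cube the Taylor polynomial approximates $g_c$ within $KR_a$ and its gradient within $KR_a/h_a$. Equivalence of norms on polynomials gives $|\nabla g_c|\lesssim R_a/h_a$, which yields (2).

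*Step 3: choice of two cubes.* Some curve $g_{c_*}$ with range in $J_1$ has oscillation $\gtrsim R$. By (2), its averages over touching cubes differ by at most $K\epsilon^{\gamma/2}R$. Follow a chain of cubes from its minimum to its maximum. For small $\epsilon$, we find $k!+1$ cubes on which its averages are pairwise at least $\kappa R$ apart. For two of these cubes, $I$ and $I'$, the vectors $y=(g_c[I])_{c\in G}$ and $y'=(g_c[I'])_{c\in G}$ are sorted by the same permutation. Define

$$
\Phi(z)=\sum_{c\in G}w_c\big(1\{y_c'\le z\}-1\{y_c\le z\}\big).
$$

No two summands have opposite signs at the same $z$. Indeed, $y_c'\le z<y_c$ and $y_{c'}\le z<y'_{c'}$ would reverse the order of $c$ and $c'$. Hence $\Phi$ changes sign at most $k_a-1$ times in $J_a$, and $|\Phi|\gtrsim1$ between $y_{c_*}$ and $y'_{c_*}$. It vanishes outside the $J_a$.

*Step 4: a test polynomial.* We construct $\Psi$ of degree $k$, with $\Psi(0)=0$ and $\pm\Psi'$ monic, such that $\Psi'\Phi\ge0$ almost everywhere. Give $\Psi'$ exactly $k_1-1$ roots in $J_1$ and $k_a$ roots in every other $J_a$. Place roots at the sign changes of $\Phi$, and put the spare roots at the left endpoints. Choose the overall sign to be correct on $J_1$. Every other $J_a$ has a spare root, and moving it to the right endpoint changes the sign on $J_a$ alone. So the sign can be corrected everywhere.

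A monic polynomial of degree $k_1-1$ has $L^1$ norm $\gtrsim R^{k_1}$ on any interval of length $\kappa R$. Therefore

$$
\sum_{c\in G}w_c\{\Psi(y_c)-\Psi(y_c')\}=\int|\Psi'\Phi|\gtrsim S. \tag{3}
$$

On each $J_a$ we have $|\Psi'|\lesssim S_a/R$, using $D_{a1}\ge R$ when $a\ne1$. If $R_a>0$, Markov's polynomial inequality gives $|\Psi''|\lesssim S_a/(RR_a)$ there. Expand $\Psi(g_c)$ about $y_c$. The linear term averages to zero over $I$, so (2) and the choice of $J_1$ give

$$
\big|\Psi(g_c)[I]-\Psi(y_c)\big|\lesssim\frac{S_a}{RR_a}R_a^2\Big(\frac{\epsilon R}{R_a}\Big)^\gamma
=\epsilon^\gamma\frac{S_aR_a^{1-\gamma}}{R^{1-\gamma}}\le\epsilon^\gamma S .
$$

If $R_a=0$ the left side vanishes. The same bounds hold on $I'$. Fix $\epsilon$ so that these errors total less than half of the lower bound in (3). Since $\Psi$ has bounded coefficients, (1) gives

$$
\max_{j\le k}|M_j[I]-M_j[I']|\gtrsim S\gtrsim\delta^k2^{ls(1-\gamma)}\gtrsim\delta^m2^{lt}. \tag{4}
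$$

*Step 5: observable moments.* Apply Lemma 1 to the difference of the averages of $E(Y^j\mid x,\cdot)$ over $I$ and $I'$. With $\mu_i$ the common error moments in $G$, we obtain

$$
\Big|\sum_{i=1}^j\binom ji\mu_{j-i}(M_i[I]-M_i[I'])\Big|\lesssim\max_A|F_{jA}[I]-F_{jA}[I']|,\qquad j\le k.
$$

This system is triangular with unit diagonal and bounded entries, so (4) proves the theorem. ∎

## 3 Testing for an effect

### 3.1 Proposed tests

Let $W_{jA}=Y^j1_A(X)/q(X,U)$ for $j\le m$. For every square-integrable $\varphi$,

$$
E\{W_{jA}\varphi(U)\}=\int F_{jA}\varphi,\qquad E\{W_{jA}^2\varphi(U)^2\}\lesssim\int\varphi^2. \tag{5}
$$

**Scan test.** Split the sample into $\lceil16\log n\rceil$ nearly equal blocks. For a dyadic cube with $|I|\ge1/n$, let $\hat F_{jA}[I]$ be the median of the block means of $W_{jA}1_I(U)/|I|$. For smaller cubes set $\hat F_{jA}[I]=0$. For a large constant $K_0$, with probability $1-O(1/n)$,

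$$
|\hat F_{jA}[I]-F_{jA}[I]|\le e(I):=K_0\sqrt{\frac{\log n}{n|I|}}\quad\text{for all }j,A,I. \tag{6}
$$

Indeed, Chebyshev's and Hoeffding's inequalities give failure probability at most $n^{-2}$ for each of the $O(n)$ larger cubes. For the smaller cubes, (6) holds because $F_{jA}$ is bounded. The test rejects if $|\hat F_{jA}[I]-\hat F_{jA}[I']|>2e(I)$ for some $j,A$ and two cubes of equal size.

**Quadratic test.** Fix $t\in(3d/4,s)$ and a dyadic $h$. Let $\mathcal D_l$ be the set of dyadic cubes of side $2^{-l}h$, and define

$$
\mathcal K(u,u')=\sum_{l\ge0}2^{-l(2t-d)}\Big\{\sum_{I\in\mathcal D_l}\frac{1_I(u)1_I(u')}{|I|}-1\Big\},
$$

$$
\hat\Theta=\frac1{n(n-1)}\sum_{j,A}\sum_{i\ne i'}W_{jA,i}W_{jA,i'}\mathcal K(U_i,U_{i'}).
$$

The test rejects if $\hat\Theta>K_1h^{-d/2}/n$, for a large constant $K_1$.

### 3.2 Minimax rates

Our lower bounds use Ingster's second-moment method. Arias-Castro et al. (2008) applied it to the overlap of two random paths. We apply it to random hypersurfaces, and bound their overlap by a local nondeterminism argument in the manner of Berman (1973).

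**Theorem 2.** *Assume (A1)–(A3) with $2\le m\le C$, and let $s>d/2$. Then*

$$
\rho_\infty\asymp(\log n/n)^{s/(2ms+d)} .
$$

*In $L^2$ the following hold.*

1. *If $d=1$, then $\rho_2\asymp(\log n/n)^{s/(2ms+1)}$.*
2. *If $d=2$, then $(n\log^{3/2}n)^{-s/(2ms+2)}\lesssim\rho_2\lesssim(\log n/n)^{s/(2ms+2)}$.*
3. *If $d\ge3$ and $s>3d/4$, then $\rho_2\asymp n^{-2s/(4ms+d+2)}$.*

*Proof. Step 1: the scan test.* On the event (6), the test accepts under the null. Under a supremum-norm alternative at distance $\rho\le1$, apply Theorem 1 with $T=[0,1]^d$, $t=d/2$, and the largest dyadic $h$ with $h^s\le\rho$. We obtain a difference of at least $\kappa\rho^m2^{ld/2}$, while

$$
e(I)=K_02^{ld/2}\{\log n/(nh^d)\}^{1/2}.
$$

The difference exceeds $4e(I)$, and forces rejection, once $\rho^{2m+d/s}\ge K\log n/n$. This proves all the upper bounds except that in part 3.

*Step 2: the quadratic test.* The operator $\mathcal K$ is a positive combination of orthogonal projections that annihilate constants. Its operator norm is bounded. Its Hilbert–Schmidt norm is at most $h^{-d/2}\sum_l2^{-l(2t-3d/2)}\lesssim h^{-d/2}$. By (5) and the variance formula for U-statistics,

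$$
\Theta:=E\hat\Theta=\sum_{j,A,l}2^{-l(2t-d)}\sum_{I\in\mathcal D_l}|I|\Big(F_{jA}[I]-\int F_{jA}\Big)^2,\qquad
\operatorname{Var}\hat\Theta\lesssim\frac\Theta n+\frac{h^{-d}}{n^2}.
$$

Under the null, $\Theta=0$. Under an $L^2$ alternative at distance $\rho$, take the largest dyadic $h$ with $h^{2s}\le\rho^2/(2d)$. For each coordinate direction, divide the unit cube into $h^{1-d}$ tubes $T$ of length $1$ and width $h$, and put $\delta_T=\max_c\operatorname{osc}_Tg_c$.

By the Efron–Stein inequality, the mean of $\delta_T^2$ is at least $\rho^2/d$ in some direction. The mean of $\delta_T^21\{\delta_T\ge h^s\}$ is then at least $\rho^2/(2d)$. By Theorem 1, each tube with $\delta_T\ge h^s$ contains a cube contributing at least $\kappa h^d\delta_T^{2m}$ to $\Theta$. Jensen's inequality gives $\Theta\gtrsim h\rho^{2m}$.

By Chebyshev's inequality, both errors are small once $h\rho^{2m}\ge Kh^{-d/2}/n$. This is the upper bound in part 3.

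*Step 3: a path of nearly indistinguishable configurations.* In $\mathbb R^m$, put

$$
w=(2,1,\dots,1),\qquad a^0=(0,0,1,\dots,m-2),\qquad M_j(a)=\sum_cw_ca_c^j.
$$

The Jacobian of $(M_1,\dots,M_{m-1})$ at $a^0$ has rank $m-1$ by the Vandermonde determinant. These moments are therefore constant along a smooth curve

$$
a(\tau)=a^0+\tau(1,-2,0,\dots,0)+O(\tau^2).
$$

Let $\Psi'(z)=m\prod_{i=0}^{m-2}(z-i)$. Along the curve, $M_m$ differs by a constant from $\sum_cw_c\Psi(a_c)$. Hence

$$
M_m(a(\tau))-M_m(a^0)=3\Psi''(0)\tau^2+O(\tau^3),\qquad\Psi''(0)\ne0.
$$

Reparametrize smoothly so that this difference is exactly a multiple of $\tau^2$. Then rescale $\tau$ so that $|\tau|\le2^d+1$ describes a short arc. Both $a_1(\tau)$ and $\min_ca_c(\tau)$ take three distinct values at $\tau=-1,1,2$.

Take standard normal errors and all $\beta_c=0$. For $c\le m$, set $\alpha_c=0$, $\alpha_{0c}=\log w_c$ and

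$$
g_c(u)=\delta a_c(\tau(u)),\qquad\delta=\kappa h^s,
$$

with $h$ dyadic. For $c>m$, set $g_c=0$, $\alpha_{0c}=0$ and $\alpha_c=(c-m,0,\dots,0)$. Every field $\tau$ below has derivatives of order $i$ bounded by $Kh^{-i}$. Thus (A2) and (A3) hold for small $\kappa$. The null model is $\tau\equiv1$.

Put $S=\tau^2-1$, and let $f_\tau$ be the conditional density of $Y$. With $\phi$ the standard normal density, Taylor's formula gives

$$
f_\tau-f_1=\delta^mS(u)\,b_0(x)\,\phi^{(m)}(y)+O\big(\delta^{m+1}e^{|y|}\phi(y)\big),\qquad f_1\gtrsim e^{-|y|}\phi(y),
$$

for a bounded function $b_0$. Let $\tau,\tau'$ be independent draws from a prior. The $\chi^2$ divergence of the resulting mixture of $n$-samples from the null satisfies $1+\chi^2=E(1+\Gamma)^n\le Ee^{n\Gamma}$, where

$$
\Gamma=\int\frac{(f_\tau-f_1)(f_{\tau'}-f_1)}{f_1}\,q
=\delta^{2m}\!\int SS'\omega+O\big(\delta^{2m+1}(\|S\|_1+\|S'\|_1)+\delta^{2m+2}\big). \tag{7}
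$$

Here $\omega(u)$ is bounded and nonrandom. It suffices to make $Ee^{n\Gamma}$ close to $1$ while the alternatives stay at distance $\gtrsim\delta$.

*Step 4: the supremum norm, and $d=1$.* Choose a dyadic cube $I$ of side $h$ uniformly at random. Let $\tau-1$ be a bump of height one supported in $I$.

For the $L^2$ problem with $d=1$, instead choose $I$ uniformly within $[1/4,3/4]$. Let $\tau=1$ to its left and $\tau=-1$ to its right, with a smooth transition inside.

In both cases the distance is $\gtrsim\delta$ and $S$ is supported in $I$. Choose $h$ with $n\delta^{2m}h^d\asymp\lambda\log(1/h)$, where $\lambda$ is a small constant. The remainder in (7), multiplied by $n$, is $O\{(\delta+\delta^2h^{-d})\log n\}=o(1)$. Hence

$$
Ee^{n\Gamma}\le(1+o(1))(1+Kh^{d-K\lambda})\to1 .
$$

This proves the lower bounds for $\rho_\infty$ and for part 1.

*Step 5: a random interface for $d\ge2$.* For a dyadic cube $I$, let $\chi_I$ be a rescaled copy of a fixed smooth cutoff. It takes values in $[0,1]$, equals $1$ on $I$, and vanishes outside the concentric open cube of twice the side. Write $u=(v,u_d)$ and set

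$$
H(v)=\frac12+\kappa\sum_{i=0}^{\log_2(1/h)}\frac{2^{-i}}{(i+1)^2}\sum_{J}\xi_J\chi_J(v).
$$

The inner sum is over the dyadic cubes $J\subset[0,1]^{d-1}$ of side $2^{-i}$. The $\xi_J$ are independent and uniform on $[-1,1]$. For small $\kappa$ we have $1/3\le H\le2/3$, and the derivatives of $H$ of order $i\ge1$ are $O(h^{1-i})$.

With independent random signs $\eta_I$, indexed by the cubes of side $h$ in $[0,1]^d$, put

$$
\zeta=\frac{\sum_I\eta_I\chi_I}{(\sum_I\chi_I^2)^{1/2}} .
$$

Fix a smooth function $b$ equal to $0$ on $(-\infty,0]$ and to $\pi$ on $[1,\infty)$, and define

$$
\tau(u)=\cos b\Big(\frac{u_d-H(v)}h\Big)+\zeta(u)\sin b\Big(\frac{u_d-H(v)}h\Big).
$$

Then $\tau=1$ below a layer of thickness $h$ and $\tau=-1$ above it, so the $L^2$ distance is $\gtrsim\delta$. The function $S$ vanishes off the layer. Moreover $E\{S(u)\mid H\}=0$, since $E\zeta(u)=0$ and $E\zeta(u)^2=1$.

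Let $\Lambda=\log^3(1/h)$ if $d=2$ and $\Lambda=1$ if $d\ge3$. Choose $h$ with

$$
n^2\delta^{4m}h^{d+2}\asymp\lambda/\Lambda. \tag{8}
$$

The remainder in (7), multiplied by $n$, is $O(\delta h^{-d/2}+\delta^2h^{-1-d/2})=o(1)$.

Since $H$ and $H'$ are Lipschitz, at most $Kh^{1-d}\mathcal O$ cubes of side $h$ meet both layers, where

$$
\mathcal O=\big|\{v:|H(v)-H'(v)|\le K_2h\}\big|
$$

for a constant $K_2$. Given $H$ and $H'$, the variables $n\delta^{2m}\int_ISS'\omega$ are centered and bounded by $Kn\delta^{2m}h^d$. Each depends only on the signs of cubes touching $I$, so they split into $3^d$ families of independent variables. Hölder's inequality and Hoeffding's lemma yield

$$
Ee^{n\Gamma}\le(1+o(1))\,E\exp\Big(\frac{K\lambda}\Lambda\,\frac{\mathcal O}h\Big). \tag{9}
$$

It remains to bound the moments of $\mathcal O$. Fix $v_1,\dots,v_k$. Let $r$ be the maximum-norm distance from $v_k$ to the earlier points, with $r=1$ if $k=1$. If $r\ge4h$, take a cube $J\ni v_k$ with side in $[r/4,r/2)$. Its coefficient $\xi_J$ does not affect $H$ at the earlier points. Conditionally on all the other coefficients,

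$$
P\{|H(v_k)-H'(v_k)|\le K_2h\}\lesssim h\,\psi(r),\qquad\psi(r)=\frac{\log^2\{2/(r\vee h)\}}{r\vee h}.
$$

For $r<4h$ this bound is trivial. For $k\ge2$ we have $\psi(r)\le\sum_{i<k}\psi(|v_k-v_i|)$, and each summand has integral $O(\Lambda)$ over $v_k\in[0,1]^{d-1}$. By induction,

$$
E(\mathcal O/h)^k\le(K\Lambda)^kk!.
$$

The last expectation in (9) is thus at most $\sum_{k\ge0}(K\lambda)^k$, which is close to $1$ for small $\lambda$. Solving (8) for $\delta$ gives the lower bounds in parts 2 and 3. ∎

In these alternatives, $\min_{c\le m}g_c$ is also at distance $\gtrsim\delta$ from the constants. The slow rates therefore do not come from a relabeling of the experts.

## 4 Testing for linearity

Throughout this section $d=1$, $m=C$, and the errors are standard normal. Conditions (A1) and (A2) remain in force, and (A3) holds with a single group.

### 4.1 Proposed test

Compute $\hat F_{jA}[I]$ for $j\le5C$, enlarging $K_0$ so that (6) still holds. Accept linearity if some model in the null class has moment functions $\tilde F_{jA}$ with

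$$
|\hat F_{jA}[I]-\tilde F_{jA}[I]|\le e(I)\quad\text{for all }j,A,I.
$$

The type I error is $O(1/n)$.

Suppose that (6) holds and the test accepts, with lines $\ell_c$ and gate $\tilde\pi$. Put $w_c=\pi_c(0)$, $\tilde w_c=\tilde\pi_c(0)$, and

$$
\Delta_j=\sum_cw_cg_c^j-\sum_c\tilde w_c\ell_c^j,\qquad L(z,u)=\prod_c\{z-\ell_c(u)\}.
$$

Lemma 1 and the triangular relation between moments give $|\Delta_j[I]|\lesssim e(I)$. More generally, for every function $a$ of bounded Lipschitz norm and every dyadic $I$,

$$
|(a\Delta_j)[I]|\lesssim e(I),\qquad j\le5C. \tag{10}
$$

To see this, expand $a$ in the Haar basis on $I$. The term of depth $l$ has supremum norm $O(2^{-l})$ and contributes $O(2^{-l/2}e(I))$.

To prove an upper bound on $\rho_\infty^{\rm lin}$, it now suffices to show that (10) places every $g_c$ within that distance of an affine function.

### 4.2 Crossing experts

The first obstacle is that two crossing lines resemble two curves that approach each other and turn back. In the upper bound we use a squared polynomial vanishing at the atoms, a device found in Lindsay (1989).

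**Theorem 3.** *In the setting of this section, let $C\ge2$ and $\nu\in\{2,\infty\}$. If $s\le1$, then $\rho^{\rm lin}_\nu\gtrsim1$. If $s>1$, then*

$$
n^{-(s-1)/(2Cs+1)}\lesssim\rho_\nu^{\rm lin}\lesssim(\log n/n)^{(s-1)/(4Cs+1)} .
$$

*For $C=2$ and $s>1$, the upper bound improves to $(\log n/n)^{(s-1)/(4s+1)}$.*

*Proof. Lower bounds.* Use equal constant gates and $\beta_c=0$. For $s\le1$, the pairs $\pm(u-1/2)$ and $\pm|u-1/2|$ give the same law when the other curves are zero.

For $s>1$, take a smooth $\psi\ge0$ supported in $(-1,1)$, with $\psi(0)>0$. For a small fixed $\epsilon$ and $|v|\le1$, consider the polynomial

$$
(z^2-v^2)\prod_{i=2}^{C-1}(i-z)-\epsilon\psi(v).
$$

It is negative at $z=0$ and positive at $z=\pm3/2$, and it has a root near each of $2,\dots,C-1$. So it has $C$ simple real roots $a_c(v)$. They are smooth, and they extend smoothly to $|v|\ge1$ as $\pm|v|,2,\dots,C-1$. Only the constant coefficient was perturbed, so their first $C-1$ power sums equal those of the lines $\pm v,2,\dots,C-1$.

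Put $v=(u-1/2)/h$ and multiply both families by $\delta=\kappa h^s$. Both satisfy (A2). The $L^2$ distance of the alternative from linearity is $\gtrsim\delta/h$. The two laws agree outside $|u-1/2|\le h$, and by Taylor's formula their one-observation $\chi^2$ divergence is $O(h\delta^{2C})$. Take $h$ to be a small multiple of $n^{-1/(2Cs+1)}$.

*Upper bounds.* We use the following observation. Fix boundedly many lines and a function $g$ of bounded $C^s$ norm. Suppose that in each dyadic interval of length $h$, $g$ is within $Kh^s$ of one of the lines $\ell$ on a set of measure $\gtrsim h$. Taylor approximation and the polynomial inequalities of Remez and Markov give $|g'-\ell'|\lesssim h^{s-1}$ on that whole interval. The range of the continuous function $g'$ is thus covered by boundedly many intervals of length $O(h^{s-1})$. Hence $g$ is within $O(h^{s-1})$ of an affine function.

For general $C$, choose $h^{4Cs+1}\asymp\log n/n$. The function $\sum_cw_cL(g_c(u),u)^2$ is a combination of $\Delta_1,\dots,\Delta_{2C}$ whose coefficients are bounded polynomials in $u$. By (10), its average on each dyadic interval of length $h$ is $O(h^{2Cs})$. Thus $\min_{c'}|g_c-\ell_{c'}|\lesssim h^s$ on at least half of that interval, and the observation applies.

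For $C=2$, choose $h^{4s+1}\asymp\log n/n$ and put

$$
\bar g=\sum_cw_cg_c,\quad\bar\ell=\sum_c\tilde w_c\ell_c,\quad f=\sqrt{w_1w_2}\,(g_1-g_2),\quad\ell=\sqrt{\tilde w_1\tilde w_2}\,(\ell_1-\ell_2).
$$

Then $f^2-\ell^2=\Delta_2-(\bar g+\bar\ell)\Delta_1$. By (10), both $f^2-\ell^2$ and $\Delta_1$ have averages $O(h^{2s})$ on dyadic intervals of length comparable to $h$.

The supremum norm $\|\cdot\|_I$ of a polynomial of bounded degree is controlled by its averages on a fixed dyadic subdivision of $I$. By Taylor approximation, $\|\bar g-\bar\ell\|_\infty\lesssim h^s$. Likewise, if $f_0$ is the Taylor polynomial of $f$ on a dyadic interval $I$ of length $h$, then

$$
\|f_0-\ell\|_I\,\|f_0+\ell\|_I\lesssim\|f_0^2-\ell^2\|_I\lesssim h^{2s}+h^s\|f_0\|_I .
$$

The larger factor on the left is at least $\|f_0\|_I$, so the smaller is $O(h^s)$. The observation applies to $f$ with the lines $\pm\ell$. Finally, $g_1$ and $g_2$ are bounded linear combinations of $\bar g$ and $f$. ∎

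### 4.3 Very smooth experts

As $s\to\infty$, the lower bound of Theorem 3 approaches $n^{-1/(2C)}$, as does the rate of Theorem 2. A second, algebraic obstacle nevertheless keeps linearity harder. To bound it, we adapt the inflection curve that Artés et al. (1998) and Pereira (2001) used to count invariant lines of polynomial vector fields.

**Theorem 4.** *In the setting of this section, let $C\ge4$, $s>2$ and $\nu\in\{2,\infty\}$. Then*

$$
n^{-1/(6\lfloor C/2\rfloor)}\lesssim\rho_\nu^{\rm lin}\lesssim(\log n/n)^{\theta},\qquad
\theta=\frac{(3s-2)(s-2)}{(2s+1)\{(5C-2)s-2\}} .
$$

*As $s\to\infty$, $\theta\to3/(10C-4)$. For $C=4$, both limiting exponents equal $1/12$.*

*Proof. Lower bound.* Let $k=\lfloor C/2\rfloor$, and let $T_k$ be the Chebyshev polynomial of degree $k$. For $|a|<1$, let $\sigma_a$ be the uniform law on the $k$ roots of $T_k(z)=a$. By Newton's identities, its $j$th moment is a polynomial in $a$ of degree at most $j/k$. Therefore

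$$
\tfrac12\sigma_a+\tfrac12\sigma_{-a}\qquad\text{and}\qquad\tfrac15\sigma_{2a}+\tfrac45\sigma_{-a/2} \tag{11}
$$

have the same moments of all orders below $3k$. Put

$$
r(u)e^{\mathrm i\vartheta(u)}=e^{\mathrm i\pi/(2k)}\Big(1+\frac{\mathrm iu}{4k}\Big),\qquad a(u)=\cos k\vartheta(u),
$$

so that $|a|\le1/4$ on $[0,1]$. Dilate both laws in (11) by $r(u)$. The atoms of the first become $r\cos(\vartheta+\pi j/k)$ for $0\le j<2k$, and these are affine in $u$. The atoms of the second are analytic in $u$ and have constant weights.

The latter atoms are not all affine. Otherwise $r^k\{T_k(z/r)-2a\}$, which is a polynomial in $(z,u)$, would split into real linear factors. It would then have $k$ real roots for every real $u$. But $a=-1$ at $u=4k\tan(\pi/2k)$, and $T_k+2$ has at most one real root, counted with multiplicity.

Multiply all the curves by $\delta$, and use the weights as constant gates, with $\beta_c=0$. If $C$ is odd, split one expert in two. The distance from linearity is $\gtrsim\delta$, while the one-observation $\chi^2$ divergence is $O(\delta^{6k})$. Take $\delta$ to be a small multiple of $n^{-1/(6k)}$.

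*Upper bound, Step 1: a polynomial identity.* Let $b\asymp(\log n/n)^{1/(2s+1)}$ be dyadic. By (10), the averages of $\Delta_j$ at scale $b$ are $O(b^s)$. Since $\|\Delta_j\|_{C^s}\lesssim1$, Taylor approximation gives

$$
\|\Delta_j^{(i)}\|_\infty\lesssim b^{s-i},\qquad i=0,1,2,\quad j\le5C. \tag{12}
$$

Define $Q(z,u)=\prod_c\{z-g_c(u)\}$ and

$$
\Xi=\sum_cw_c\log(z-g_c)-\sum_c\tilde w_c\log(z-\ell_c),\qquad
\mathcal E=\Xi_z^2\Xi_{uu}-2\Xi_z\Xi_u\Xi_{zu}+\Xi_u^2\Xi_{zz}.
$$

The function $\mathcal E$ is rational in $z$. An affine change of $(z,u)$ multiplies it by the squared determinant.

Suppose that $\Xi$ equals $\lambda\log\{z-f(u)\}$ plus a term regular near $z=f(u)$. Shear the coordinates so that $f'(u)=0$ at the point considered. Then $\Xi_u$ and $\Xi_{zu}$ are regular in $z$, and

$$
\mathcal E=-\frac{\lambda^3f''(u)}{\{z-f(u)\}^3}+O\big(|z-f(u)|^{-2}\big). \tag{13}
$$

So lines give poles of order at most two, and curves give poles of order at most three. Hence $\mathcal EL^2Q^3$ is a polynomial in $z$ when the $2C$ values are distinct. By continuity in the values and their first two derivatives, it is always a polynomial.

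For large $z$, we have $\Xi=-\sum_{j\ge1}\Delta_j/(jz^j)$. Each coefficient of $\mathcal EL^2Q^3$ is therefore a bounded combination of products of three $\Delta_j$, $j\le5C$, carrying two $u$-derivatives in total. By (12),

$$
|\mathcal EL^2Q^3|\lesssim b^{3s-2}\quad\text{for bounded }z. \tag{14}
$$

*Step 2: curvature makes $\mathcal E$ large.* Let $\omega=\max_c\|g_c''\|_\infty$. We may assume that $\omega=|g_1''(u_0)|>0$. Put $h=(\omega/B)^{1/(s-2)}\le1$ and $\delta=\omega h^2=Bh^s$. We claim that

$$
|\mathcal E(z,u)|\gtrsim(\delta h)^{-2}\quad\text{for some $u\in[0,1]$ and some bounded $z$ with }\operatorname{Im}z=\delta. \tag{15}
$$

Choose $[u_1,u_1+h]\subset[0,1]$ containing $u_0$, and let $\ell_0$ be the tangent to $g_1$ at $u_1$. Substitute $u=u_1+hv$ and $z=\ell_0(u)+\delta\zeta$. This multiplies $\mathcal E$ by $(\delta h)^2$.

Each of the $2C$ curves and lines becomes $A_i(v)+R_i(v)$, where $A_i$ is affine, $R_i(0)=R_i'(0)=0$ and $|R_i''|\le1$. The Hölder seminorm of order $s$ of $R_i$ is at most $Bh^s/\delta=1$. So the $R_i$ lie in a fixed compact set for uniform convergence of functions and their first two derivatives. For $g_1$, we have $A_1=0$ and $\|R_1''\|_\infty=1$.

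If (15) fails for every constant, there is a sequence of configurations whose rescaled $\mathcal E$ tends to zero for all $\zeta\in\mathrm i+[0,1]$ and $v\in[0,1]$. Pass to a subsequence along which the weights and the $R_i$ converge. We may also assume that each $A_i$ either converges, or diverges with $A_i/\|A_i\|_\infty\to A_i^*\ne0$.

In the divergent case, the first and second derivatives of $\log(\zeta-A_i-R_i)$ converge to those of $\log|A_i^*(v)|$, away from the zero of $A_i^*$. Outside finitely many $v$, the limit of $\mathcal E$ is therefore formed from a function

$$
\Xi^*=\sum_i\lambda_i\log\{\zeta-f_i(v)\}+\varphi(v),
$$

where the sum runs over the convergent indices.

Choose an open interval that avoids the exceptional points and on which $f_1''$ does not vanish. Shrink it until each $f_i$ is either identical to $f_1$ or nowhere equal to it. No limit of lines is identical to $f_1$, so the total coefficient of $\log(\zeta-f_1)$ is positive. By (13), the limit of $\mathcal E$ has a triple pole. It cannot vanish on the segment $\mathrm i+[0,1]$, and this contradiction proves (15).

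*Step 3: conclusion.* At the point in (15), $|L^2Q^3|\ge\delta^{5C}$. Combining this with (14) gives

$$
h^{(5C-2)s-2}\lesssim b^{3s-2}.
$$

Every $g_c$ is within $\omega=Bh^{s-2}\lesssim(\log n/n)^\theta$ of an affine function. ∎

## 5 Practical issues

The scan test fits no mixture, so it needs no initial values and faces no label switching. It uses neither a bandwidth nor the value of $s$. It attains the supremum-norm rate, and the $L^2$ rate for $d=1$, simultaneously for all $s>d/2$.

When $m=C$, experts may coincide, so an upper bound on their number is enough. Theorem 2 gives the worst-case cost of a generous bound. It also quantifies a benefit of covariate-dependent gating, since separated gate slopes lower the exponent from $C$ to $m$.

The test of linearity requires a search over the finite-dimensional null class. All our thresholds are conservative, and we have not studied their numerical performance.

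## 6 Discussion

Consider univariate $U$, standard normal errors and an even number $C\ge4$ of unseparated experts. As $s\to\infty$, the sample sizes needed at accuracy $\rho$ have the following exponents.

| Task | Exponent of $1/\rho$ |
|---|---|
| Detecting an effect (Theorem 2) | $2C$ |
| Detecting nonlinearity (Theorem 4) | between $3C$ and $(10C-4)/3$ |
| Estimating the experts (Heinrich and Kahn, 2018) | at least $4C-2$ |

Nonlinearity can thus be detected long before the experts can be estimated. It is nevertheless polynomially harder to detect than an effect, a distinction with no counterpart in a single regression.

Several gaps remain. Theorem 2 leaves a logarithmic factor when $d=2$, and its $L^2$ upper bound for $d\ge3$ needs $s>3d/4$. The exact radius for linearity is open for $C\ge3$. We conjecture that $3C$ is the limiting exponent for even $C\ge4$, but have proved this only for $C=4$. We do not cover an unknown design density, unequal variances within a group of three or more experts, or an unknown error law in the test of linearity.

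## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.* 20.

Artés, J. C., Grünbaum, B. and Llibre, J. (1998). On the number of invariant straight lines for polynomial differential systems. *Pacific J. Math.* 184.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* 29.

Gan, C., May, J. and Feng, Z. (2026). Tests of covariate effects and model selection in finite mixture regression model. arXiv:2611.15978.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

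Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Ho, N., Yang, C.-Y. and Jordan, M. I. (2022). Convergence rates for Gaussian mixtures of experts. *J. Mach. Learn. Res.* 23.

Huang, M., Yao, W., Wang, S. and Chen, Y. (2018). Statistical inference and applications of mixture of varying coefficient models. *Scand. J. Statist.* 45.

Hwang, Y., Seo, B. and Oh, S. (2024). Mixture of partially linear experts. arXiv:2405.02905.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3.

Kostov, V. P. (1989). On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A* 112.

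Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.

Pereira, J. V. (2001). Vector fields, invariant varieties and linear systems. *Ann. Inst. Fourier* 51.

Wu, X. and Liu, T. (2017). Estimation and testing for semiparametric mixtures of partially linear models. *Comm. Statist. Theory Methods* 46.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Zhao, Q., Greenwood, C. M. T. and Zhang, Q. (2026). Varying-coefficient mixture of experts model for dynamic heterogeneous populations: application to mouse cortical development. arXiv:2601.01699.
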